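# Wasserstein Two-Sided Chance Constraints with Independent Log-Concave Factors: Convexity Above a Radius Quadratic in the Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided chance constraints model generation and line limits in optimal power flow. Their Wasserstein robust versions are known to be convex around Gaussian and certain other elliptical distributions, which cannot represent skewed forecast errors. We center the Wasserstein ball at an affine image of independent log-concave factors and measure transport in the Mahalanobis norm. The factor laws may be skewed or discontinuous. They come from any finite list, or from any family with uniformly bounded exponential moments of each order. We prove that the feasible region is convex at every risk level $\epsilon\le 1/2$ once the radius is at least $K\epsilon^2$, where $K$ depends on the family but not on the dimension. A radius of this order moves the nominal limits by only $O(\sqrt\epsilon)$ standard deviations. The order is optimal: with two triangular factors and $\epsilon\le1/9$, every radius in $(0,\epsilon^2]$ gives a nonconvex region, and systems of such constraints are NP-hard. Independence cannot be replaced by symmetry and zero correlation.

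## I. Introduction

A chance constraint asks that uncertain safety conditions hold with probability at least $1-\epsilon$ [1], [2]. In optimal power flow (OPF), each generator output and each line flow must stay between two limits, and its sensitivity to the forecast errors $\tilde\xi$ is itself a decision [3]. This leads to the two-sided constraint
$$\mathbb P\big[\ell\le x^\top\tilde\xi\le u\big]\ge1-\epsilon$$
in the variables $(x,\ell,u)$. Lubin, Bienstock and Vielma [4] proved that it is convex for Gaussian $\mathbb P$ and $\epsilon\le1/2$.

Since $\mathbb P$ is only an estimate, Shen and Jiang [5] imposed the constraint over the ball $\mathcal P$ of distributions within type-1 Wasserstein distance $\delta$ of $\mathbb P$. The feasible region is then
$$\mathcal Z:=\Big\{(x,\ell,u)\in\mathbb R^{n+2}:\ \inf_{\mathbb Q\in\mathcal P}\mathbb Q\big[\ell\le x^\top\tilde\xi\le u\big]\ge1-\epsilon\Big\}.$$
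They showed that $\mathcal Z$ is convex for a Gaussian center and the Mahalanobis norm. The journal version of [6] extends this to elliptical, star-unimodal centers.

These centers are costly when the errors are skewed. To contain the true distribution, the ball needs a radius bounded away from zero, and a radius $\delta$ moves each limit by at least $\delta/\epsilon$ standard deviations. An empirical center avoids this bias but leads to mixed-integer programs [7], [8], which are NP-hard [9]. They are often replaced by conditional value-at-risk approximations [10] or treated by local methods [11].

Without ambiguity, one-sided constraints are convex under symmetric log-concave distributions, by the floating body theorem [12]–[14]. Convexity at small risk is also known for elliptical models [15], [16] and some skewed normal mixtures [17]. These results do not settle the robust problem. Indeed, Theorem 2(b) below shows that a Wasserstein ball can destroy convexity.

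We show that a very small radius suffices for convexity when the center has independent log-concave factors. Our contributions are as follows.

1. Under Assumption 1, $\mathcal Z$ is convex whenever $\epsilon\le1/2$ and $\delta\ge K\epsilon^2$, with $K$ independent of the dimension (Theorem 1). This holds even if the nominal constraint is nonconvex.
2. The order $\epsilon^2$ cannot be improved, and the theorem fails without independence (Theorem 2).
3. Above the threshold, systems of these constraints can be solved to additive accuracy in randomized polynomial time. They are NP-hard whenever $\mathcal Z$ is nonconvex (Corollary 1).

Lemma 1 adapts the known second-derivative formula for value-at-risk [18]. We also use Cramér's exponential tilting and the sharp skewness bound of Bubeck and Eldan [19]. The main new step is Proposition 1. It finds one direction, within $45^\circ$ of $x$, along which the second moments of hyperplane sections decrease in both tails. Our proof gives no numerical value of $K$, and we do not know whether one $K$ serves all log-concave factor laws.

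Section II proves convexity from Proposition 1, and Section III proves that proposition. Section IV treats sharpness, computation and OPF.

*Notation.* $|\cdot|$ is the Euclidean norm and $\partial_d$ is the derivative along $d$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

## II. Convexity of $\mathcal Z$

Throughout, $\epsilon\in(0,1/2]$. Let $\mathcal F$ be a family of log-concave laws on $\mathbb R$ with mean $0$ and variance $1$.

**Assumption 1.**

- (a) $\mathbb P$ is the law of $\mu+B\zeta$, where $B\in\mathbb R^{n\times m}$ has rank $n$ and $\zeta_1,\dots,\zeta_m$ are independent with laws in $\mathcal F$.
- (b) Either $\mathcal F$ is finite, or $\sup_{\nu\in\mathcal F}\int e^{r|t|}\,d\nu(t)<\infty$ for every $r>0$.
- (c) The transport norm is $|\Sigma^{-1/2}(\cdot)|$, where $\Sigma=BB^\top$.

Every fixed product of nondegenerate log-concave laws satisfies (a) and (b). We enlarge $\mathcal F$ so that it contains the standard Gaussian and is closed under reflection.

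### A. Preliminaries

We use the following known facts; see [20]–[22] for (F1) and (F2).

**(F1)** Let $f$ be a log-concave density on $\mathbb R^k$, $k\le3$, that is isotropic (zero mean, identity covariance). Then $f(z)\le Ce^{-c|z|}$ everywhere and $f(z)\ge c$ for $|z|\le c$. If $k=1$, then $f\le1$, and the hazard rate is at least $c$ from the median onward.

**(F2)** Linear images, conditional laws on hyperplanes and weak limits of log-concave laws are log-concave. A log-concave variable satisfies $\|X\|_4\le C\|X\|_1$. If log-concave laws converge weakly to a nondegenerate limit, their densities converge off the boundary of its support. The convergence is uniform if the limit density is continuous.

**(F3)** A centered log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [19].

Let $X$ be a linear function of a log-concave vector, with mean $\bar s$, standard deviation $\sigma$ and density $p_X$. Let $A$ be an affine function of the same vector. Applying (F1) in the plane gives
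$$p_X(s)\,\mathbb E[A^2\mid X=s]\le C\sigma^{-1}e^{-c|s-\bar s|/\sigma}\,\mathbb EA^2,\tag{1}$$
$$p_X(\bar s)\,\mathbb E[A^2\mid X=\bar s]\ge c\,\sigma^{-1}\,\mathbb EA^2\quad\text{if }\operatorname{Cov}(A,X)=0.\tag{2}$$

For a log-concave center, $\delta>0$ and $x\neq0$, the reformulation in [6] (based on [7], [8]) states that $(x,\ell,u)\in\mathcal Z$ if and only if
$$\int_0^\infty\Big(\mathbb P[\ell+t\le x^\top\tilde\xi\le u-t]-(1-\epsilon)\Big)^+dt\ge\delta\,|\Sigma^{1/2}x|.$$
Hence $\mathcal Z$ is a linear preimage of the region with $\mu=0$ and $B=I_m$, and we work with that region.

Put $S=x^\top\zeta$. Let $R(x,a)$ be the least $r$ with $(x,a-r,a+r)\in\mathcal Z$. Then $\mathcal Z$ is convex if and only if $R$ is convex. We have $R=R_0+T$, where $R_0$ is the $(1-\epsilon)$-quantile of $|S-a|$ and $T\geq 0$ solves
$$\int_0^T\big(\epsilon-\mathbb P[|S-a|>R_0+t]\big)\,dt=\delta|x|.\tag{3}$$
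The function $R$ is continuous and positively homogeneous. For $|x|=1$, (F1) bounds the probability in (3) by $\epsilon e^{-ct}$. Therefore
$$\delta/\epsilon\le T\le C\max\big\{\sqrt{\delta/\epsilon},\ \delta/\epsilon\big\}.\tag{4}$$
Thus $T$ is the distance, in standard deviations, by which robustness moves each limit.

### B. Second derivative of $R$

Fix $\delta>0$ and orthonormal vectors $x,v$, and put $Y=v^\top\zeta$. Primes denote derivatives at $t=0$ along a line $(x+tv,a+ta')$.

The constraint has two *sides*. The upper side has variables $(S,Y)$ and limit $u=R+a$. The lower side has variables $(-S,-Y)$ and limit $u=R-a$. When working on one side, we call its variables $(S,Y)$, write $p$ for the density of $S$, and put $q=u-T$. The symbol $\sum_\pm$ sums over both sides. In particular, $\sum_\pm\mathbb P[S>q]=\epsilon$.

**Lemma 1.** *Suppose that, on each side, $\mathbb E(S+tY-s)^+$ is smooth near $(t,s)=(0,q)$ and $(0,u)$. Then, whether or not the factors are independent,*
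$$\sum_\pm\mathbb E[Y-u';\ q<S\le u]=0,\tag{5}$$
$$R''\sum_\pm\mathbb P[q<S\le u]=\delta+\sum_\pm\Big(p(q)\,\mathbb E[(Y-q')^2\mid S=q]-p(u)\,\mathbb E[(Y-u')^2\mid S=u]\Big).\tag{6}$$

*Proof.* By the implicit function theorem, $R_0$ and $T$ are smooth in $t$. Equation (3) reads
$$\delta|x+tv|=\epsilon T-\sum_\pm\mathbb E\big[(S+tY-q)^+-(S+tY-u)^+\big].$$
Differentiate once and twice, using $q'=u'-T'$, $u''=R''$ and $q''=R''-T''$. The terms $\epsilon T'$ and $\epsilon T''$ cancel because $\sum_\pm\mathbb P[S>q]=\epsilon$. ∎

### C. Convexity above a quadratic radius

Let $x$ be a unit vector with $x_1\ge\dots\ge x_m>0$ and $m\ge2$. Define
$$\beta:=\sqrt{1-x_1^2},\qquad w:=\beta^{-1}\big(\min\{x_1,\beta\},x_2,\dots,x_m\big).\tag{7}$$
Then $|w|\le\sqrt2$ and $x^\top w\ge1$, so the angle between $w$ and $x$ is at most $45^\circ$. For an affine function $L$ of $\zeta$, put
$$J_L(s):=p(s)\,\mathbb E[L^2\mid S=s].$$

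**Proposition 1.** *Suppose that Assumption 1 holds and one factor is Gaussian. There is $p_0>0$, depending only on $\mathcal F$, such that $J_L'(s)\le0$ whenever $s>0$, $p(s)\le p_0$ and $\partial_wL=0$.*

The proof occupies Section III.

**Theorem 1.** *Suppose that Assumption 1 holds.*

- *(a) There is $K\ge1$, depending only on $\mathcal F$, such that $\mathcal Z$ is closed and convex for all $\epsilon\in(0,1/2]$ and $\delta\ge K\epsilon^2$.*
- *(b) Suppose that $\mathcal F$ is finite and its densities are continuous on $\mathbb R$. There is $\epsilon_0>0$, depending only on $\mathcal F$, such that $\mathcal Z$ is closed and convex for all $\epsilon\le\epsilon_0$ and $\delta>0$.*

*Proof.* First, append an independent Gaussian factor. Then $R$ is smooth on the open half-space where the weight of that factor is positive. By continuity it suffices to prove convexity there.

By homogeneity and continuity of the Hessian, it is enough to show $R''\ge0$ in Lemma 1 when no entry of $x$ vanishes. After reflecting and reordering the factors, we may define $w$ by (7). Put $k=v^\top w/x^\top w$. Then $|k|\le1$, and $Y_0:=Y-kS$ is constant along $w$. On each side, define
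$$J(s,b):=J_{Y_0-b}(s),\qquad\bar J(b):=\frac1T\int_q^uJ(s,b)\,ds.$$

Second, we show that $R''\ge0$ if both sides satisfy
$$J(q,b)\ge\bar J(b)\ge J(u,b)\qquad\text{for all }b\in\mathbb R.\tag{8}$$
Put $\omega=T'/T-k$, which is the same on both sides. On each side let $b=u'-ku$ and
$$P_\pm=\mathbb P[q<S\le u],\qquad\delta_\pm=\mathbb E[u-S;\ q<S\le u]\le TP_\pm.$$
Equation (3) gives $\sum_\pm\delta_\pm=\delta$, so (5) becomes $\sum_\pm\mathbb E[Y_0-b;\ q<S\le u]=k\delta$. The right side of (6) equals
$$\delta+\sum_\pm\big(J(q,b-\omega T)-J(u,b)\big).$$
By (8), this is at least
$$\delta+\sum_\pm\big(\bar J(b-\omega T)-\bar J(b)\big)=\delta+2\omega k\delta+\omega^2T\sum_\pm P_\pm\ge(1+2\omega k+\omega^2)\,\delta\ge0.$$

Third, we verify (8) on each side. Proposition 1 applies to the lower side as well, with factors $-\zeta$ and the same $w$. Note that $q$ is at least the median of $S$.

1. Suppose that $p(q)\le p_0$. After decreasing $p_0$ if necessary, (F1) gives $q>0$ and $p(0)>p_0$. So $p\le p_0$ on $[q,\infty)$. By Proposition 1, $J(\cdot,b)$ is nonincreasing there, which gives (8).

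2. Suppose that $p(q)>p_0$. Define $t_0>0$ by $p(q+t_0)=p(q)/e$. Log-concavity gives $p\ge p_0/e$ on $[q,q+t_0]$, so $t_0\le e\epsilon/p_0$. It also gives $p(q+t)\le e^{1-t/t_0}$ for all $t\ge0$.

   Apply (F1) to the isotropic pair $(S,Y)$. By Cauchy–Schwarz, $J(s,b)\le C(1+b^2)\sqrt{p(s)}$. Where $p(s)\ge p_0/e$, the conditional mean of $Y_0$ is bounded and its conditional variance is bounded below. There $J(s,b)\ge c_1(1+b^2)$, with $c_1>0$ depending only on $p_0$. For $T\ge t_0$ we obtain
   $$\frac{J(q,b)}{1+b^2}\ge c_1,\qquad\frac{c_1t_0}T\le\frac{\bar J(b)}{1+b^2}\le\frac{Ct_0}T,\qquad\frac{J(u,b)}{1+b^2}\le Ce^{-T/(2t_0)}.$$
   So (8) holds once $T/t_0$ exceeds a constant depending only on $p_0$. By (4), $T/t_0\ge p_0\delta/(e\epsilon^2)$. This proves (a).

Finally, under the hypothesis of (b), the densities $p$ are uniformly equicontinuous over all $m$ and all unit $x$. Indeed, if $\max_i|x_i|$ stays bounded below along a sequence, then $p$ is a mixture of translates of a boundedly rescaled density from $\mathcal F$. If $\max_i|x_i|\to0$, then $p$ converges uniformly to the Gaussian density, by the central limit theorem and (F2). Hence $p(q)>p_0$ forces $\mathbb P[S>q]>\epsilon_0$ for some $\epsilon_0>0$. For $\epsilon\le\epsilon_0$, only the first case occurs. ∎

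## III. Monotonicity in the Tails

Let $\phi_i=e^{-U_i}$ be the density of $\zeta_i$, and let $f=\prod_i\phi_i$. The tilted density proportional to $e^{t\zeta_i}\phi_i$ exists for $t$ in an open interval. Denote its mean and standard deviation by $z_i(t)$ and $\tau_i(t)$. Then $z_i'=\tau_i^2$, and $z_i$ diverges at any finite endpoint of the interval. By (F3), $1/\tau_i$ is 1-Lipschitz. Consequently,
$$\frac1{\tau_i(t)}\le1+|t|,\qquad\tau_i(t)\le1+z_i(t)\ \ (t\ge0),\qquad z_i(t)\le2t\ \ (0\le t\le\tfrac12).\tag{9}$$
For a vector $y$ of tilts, let $\mathbb E_y$ denote expectation under the tilted product law and let $z(y)$ be its mean. Put $\|d\|_y^2=\sum_id_i^2/\tau_i(y_i)^2$.

### A. An averaged gradient

Fix $s>0$ and let $H=\{z:x^\top z=s\}$. Choose $\lambda>0$ such that $\theta:=\lambda x$ satisfies $\mathbb E_\theta S=s$. Abbreviate $z_i=z_i(\theta_i)\ge0$ and $\tau_i=\tau_i(\theta_i)$. Write $\mathbb E_H$ for expectation given $S=s$. It is unchanged by the tilt $\theta$.

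Let $L$ be affine and not identically zero on $H$. Define
$$\mathbb E_L[\,\cdot\,]:=\frac{\mathbb E_H[\,\cdot\;L^2]}{\mathbb E_HL^2},\qquad g:=-\nabla_d\log\int_HL(z)^2f(z+d)\,dz\,\Big|_{d=0}.$$
The integral is smooth in $d$ because one factor is Gaussian. For smooth factors, $g_i=\mathbb E_LU_i'(\zeta_i)$.

If $\partial_wL=0$, then $J_L'(s)=-J_L(s)\,g^\top w/x^\top w$. So we must show that $g^\top w\ge0$ when $p(s)$ is small.

Translating within $H$ gives
$$g^\top d=\frac{2\,\mathbb E_HL}{\mathbb E_HL^2}\,\partial_dL\qquad(d\perp x).\tag{10}$$
Hence $g$ lies in the span of $x$ and $\nabla L$, and
$$\operatorname{Var}_H(g^\top\zeta)=\frac{4(\mathbb E_HL)^2\operatorname{Var}_HL}{(\mathbb E_HL^2)^2}\le1.\tag{11}$$

**Lemma 2.** *Put $h=g-\theta$. There are universal constants $c,C,C_*$ such that $\sum_ih_i^2\tau_i^2\le C$ and, if $g^\top w<0$, then*
$$\lambda\beta\le C,\qquad|g|\le C,\qquad p(s)\ge c\,e^{-C\max_iz_i},$$
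$$z_i\le2z_i\big(\min\{\theta_i,C_*\}\big)+C\quad\text{for all }i.$$

*Proof.* Replace each $\zeta_i$ by $\sqrt{1-\nu^2}\,\zeta_i+\nu G_i$, with independent standard Gaussians $G_i$. All quantities in the statement converge as $\nu\to0$. We may therefore assume that each marginal density has the form $e^{-V}$, with $V$ smooth and convex and $\nabla V$ Lipschitz. This justifies the integrations by parts below. Also, $g_i$ lies strictly between $\inf U_i'$ and $\sup U_i'$, so the tilt $g$ exists.

Put $\bar\zeta=\mathbb E_L\zeta$. By (1), (2) and (F2), every affine $A$ satisfies
$$\mathbb E_LA^2\le C\,\mathbb E_HA^2\le C\,\mathbb E_\theta A^2.\tag{12}$$
In particular, $|\bar\zeta_i-z_i|\le C\tau_i$ and $|\bar\zeta-z(\theta)|\le C\max_i\tau_i$.

*Step 1: estimates in low-dimensional marginals.* Let $Z=\Pi\zeta$, where $\Pi$ is a linear map onto $\mathbb R^k$, $k\le3$, and both $S$ and $L$ are functions of $Z$. Let $e^{-V}$ be the density of $Z$, and write $\partial_dV=\nabla V(Z)^\top\Pi d$. The definition of $g$ gives $g^\top d=\mathbb E_L\partial_dV$.

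Put $\bar Z=\Pi\bar\zeta$. Integration by parts in the hyperplane $\Pi H$ yields
$$\mathbb E_L\big[\nabla V(Z)^\top(Z-\bar Z)\big]=k-1+\frac{2\,\mathbb E_H[L(L-\mathbb E_LL)]}{\mathbb E_HL^2}\le C.\tag{13}$$

We claim that, for $y\in\{\theta,g\}$ and all $d$,
$$\mathbb E_L\big|\partial_dV-y^\top d\big|\le C\|d\|_y.\tag{14}$$
In both cases $y^\top\zeta$ is a function of $Z$. Let $e^{-W}$ be the density of $Z$ under the tilt $y$, in affine coordinates that make it isotropic. Convexity and (F1) give $\nabla W(z)^\top(z-e)\ge W(z)-W(e)\ge-C$ for all $|e|\le c$. So $c|\nabla W(z)|\le C+\nabla W(z)^\top z$. Averaging and using (13),
$$c\,\mathbb E_L|\nabla W|\le C+(g-y)^\top\big(\bar\zeta-z(y)\big).$$
The last term vanishes for $y=g$. For $y=\theta$, both points lie on $H$, and (10) shows that the term equals
$$2(\mathbb E_LL-\mathbb E_\theta L)\,\mathbb E_HL/\mathbb E_HL^2.$$
This is bounded by (12) and (2), where (2) is applied after subtracting from $L$ its regression on $S-s$. Finally, $\Pi d$ has length at most $\|d\|_y$ in the isotropic coordinates. This proves (14).

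Taking $y=\theta$ gives $|h^\top d|\le C\|d\|_\theta$ for all $d$. This is the bound $\sum_ih_i^2\tau_i^2\le C$.

Next let $d\perp x$, and let $A$ be affine with $\mathbb E_HA^2\le1$. Choose $\Pi$ so that $A$ is also a function of $Z$. Integrating $L|L|$ and $L^2\arctan A$ by parts along $d$ gives, in turn,
$$\frac{2|\partial_dL|\,\mathbb E_H|L|}{\mathbb E_HL^2}\le\mathbb E_L|\partial_dV|,\qquad|\partial_dA|\;\mathbb E_L\frac1{1+A^2}\le\pi\,\mathbb E_L|\partial_dV|.$$
Jensen's inequality, (12), and (14) with $y=g$ now imply
$$|\partial_dA|\le C\big(|g^\top d|+\|d\|_g\big).\tag{15}$$

*Step 2: the negative part of $g$ is bounded.* Take $Z=(\zeta_i,Z')$, where $Z'$ is a linear function of the other factors. By independence, (13) splits into two terms, each nonnegative by convexity. Thus
$$\mathbb E_L\big[U_i'(\zeta_i)(\zeta_i-\bar\zeta_i)\big]\le C.\tag{16}$$
By (F1), $U_i'(t)(t+c)\ge U_i(t)-U_i(-c)\ge-C$. Hence $g_i(\bar\zeta_i+c)\ge-C$. If $\bar\zeta_i\ge-c/2$, this gives $g_i\ge-C$. Otherwise $C\tau_i\ge z_i-\bar\zeta_i\ge c/2$, and again $g_i\ge h_i\ge-C$.

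Put $\eta_i=|h_i|\tau_i$. If $\eta_i\le1$, then (9) gives $g_i\ge\theta_i-\eta_i(1+\theta_i)\ge-\eta_i$. Therefore $g_i\ge-C\eta_i$ for every $i$, where $|\eta|\le C$. From now on assume $g^\top w<0$. It follows that
$$\sum_iw_i|g_i|\le C.\tag{17}$$

*Step 3: $g$ is bounded.* Take the shortest initial segment of indices on which $\alpha:=\sum x_i^2$ is at least $1/4$. Set $d_i=(1-\alpha)x_i/\beta$ on this segment and $d_i=-\alpha x_i/\beta$ elsewhere. Then $d\perp x$, $|d_i|\le w_i$ for all $i$, and $|d_i|\ge w_i/4$ for $i\ge2$.

By (9) and (17), the right side of (15) is bounded. Apply (15) to
$$A=c\,\|d\|_\theta^{-1}\sum_id_i(\zeta_i-z_i)/\tau_i^2,$$
which is allowed by (12). We obtain $\|d\|_\theta\le C$. Hence
$$\lambda\beta=\sum_{i\ge2}w_i\theta_i\le\sum_iw_i|g_i|+4\|d\|_\theta\,|\eta|\le C.$$
So $(\theta_i)_{i\ge2}$ has bounded norm. By (9), the same holds for $(h_i)_{i\ge2}$ and $(g_i)_{i\ge2}$. If $x_1\le\beta$, this argument also covers $i=1$. Otherwise $w_1=1$, and (17) bounds $g_1$.

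*Step 4: the density bound.* Take an isotropic pair $Z=(S,v^\top\zeta)$ of which $L$ is a function. Let $\sigma^2=\operatorname{Var}_H(v^\top\zeta)$. Since $|g|\le C$, (15) with $d=v$ gives $\sigma\ge c$. Convexity and (13) give
$$V(\bar Z)\le\mathbb E_LV(Z)\le V(0)+\mathbb E_L[\nabla V(Z)^\top Z]\le C+g^\top\bar\zeta.$$
The conditional density of $v^\top\zeta$ is at most $1/\sigma$. Therefore $p(s)\ge\sigma e^{-V(\bar Z)}\ge ce^{-C|\bar\zeta|}$. Only boundedly many $\theta_i$ exceed $1/2$, so (9) and (12) give $|\bar\zeta|\le C(1+\max_iz_i)$.

It remains to prove the last assertion. For large $C_*$, only the case $i=1$, $\theta_1>C_*$ needs proof. There $|h_1|\ge1$, so $\tau_1\le C$ and $|z_1-\bar\zeta_1|\le C$. We may assume $\bar\zeta_1\ge1$. As above, (16) gives $U_1(\bar\zeta_1)\le C\bar\zeta_1$. By convexity, $U_1'\le C_*-1$ on $(-\infty,\bar\zeta_1/2]$ if $C_*$ is large enough. The density tilted by $C_*$ has logarithmic slope at least $1$ on this interval, so $z_1(C_*)\ge\bar\zeta_1/2-1$. ∎

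### B. Reduction to a factor with an exponential tail

Suppose that Proposition 1 fails. Then there is a sequence of instances, possibly of growing dimension, with $g^\top w<0$ and $p(s)\to0$. By Lemma 2, some index $j$ satisfies $z_j(\min\{\theta_j,C_*\})\to\infty$. This is impossible under the moment condition in Assumption 1(b), so the proposition is proved in that case.

For the rest of the section, $\mathcal F$ is finite and constants may depend on $\mathcal F$. Pass to a subsequence on which the laws of $\zeta_1,\zeta_2,\zeta_j$ are fixed, $j=1$ holds always or never, and $\theta_1$ is bounded or tends to infinity. Let $\mathsf E^+$ and $\mathsf E^-$ be the laws of $E-1$ and $1-E$, where $E$ is a unit exponential variable.

The tilts of $\zeta_j$ must have a finite right endpoint $r$, and $\theta_j\to r$. Since $1/\tau_j(\cdot)$ is 1-Lipschitz and $z_j\to\infty$, we have
$$\tau_j\to\infty,\qquad g_j\to r,\qquad r\ge1.$$
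Moreover, $r=1$ forces $1/\tau_j(t)=1-t$, which identifies the law $\mathsf E^+$.

For a small $\kappa>0$ and a large integer $N$, with $\kappa N\le1$, put
$$\rho_i(t):=1+t-\kappa_i\min\{t,1\}^N\qquad(t\ge0).$$
Here $\kappa_i=0$ if $\zeta_i\sim\mathsf E^-$, and $\kappa_i=\kappa$ otherwise. We can choose $\kappa$ and $N$, depending only on $\mathcal F$, so that:

- (i) $1/\tau_i(t)\le\rho_i(t)$ for all tilts $t\ge0$;
- (ii) $U_i'\ge-1+\kappa_i$ at some interior point of the support.

For (i), the function $1+t-1/\tau_i(t)$ is nondecreasing and analytic, and it vanishes identically only for $\mathsf E^-$. For (ii), suppose that $U_i'\le-1$ throughout. Then $-\zeta_i$ has hazard rate at least $1$ on its support, so it is a 1-Lipschitz image of $E$. Unit variance then forces $\zeta_i\sim\mathsf E^-$.

Put $t_i=x_i/x_j$. Let $\bar t=t$, except that $\bar t_1=\min\{x_1,\beta\}/x_j$ when $j\ne1$. Since $\beta/x_j=\lambda\beta/\theta_j\le C$, we have $|\bar t|\le C$ and $w_i\ge c\,\bar t_i$ for all $i$.

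Let $i_*$ be the smallest index other than $j$. Let $D$ consist of all indices other than $j$, with $i_*$ removed if $\zeta_{i_*}\sim\mathsf E^-$. Put $\gamma^2=\sum_{i\in D}\bar t_i^{\,2}$. The Gaussian factor belongs to $D$, so $\gamma>0$.

**Lemma 3.** *Suppose that $\eta\ge0$, $|\eta|\le1$ and*
$$g_i\ge\bar t_i-\eta_i\rho_i(\bar t_i)-e_i\qquad\text{for all }i\ne j.\tag{18}$$
*Then $g^\top w\ge w_j(g_j-1)+c\gamma^{N+2}-\sqrt2\,|e|$.*

*Proof.* Put $\gamma_0^2=\sum_{i\ne j,i_*}\bar t_i^{\,2}$. We first show that
$$\Delta:=(w^\top\bar t)^2-\sum_{i\ne j}w_i^2(1+\bar t_i)^2\ge c\gamma_0^2.$$

If $j=1$ and $x_1>\beta$, put $b=\beta/x_1$. Then $\Delta\ge(1+b)^2-(1+t_2)^2\ge b^2-t_2^2=\gamma_0^2$.

In all other cases $w=(x_j/\beta)\bar t$, and $a:=\bar t_{i_*}^{\,2}$ satisfies $a\le1+\gamma_0^2$. Use the identity $(1+t)^2=2+2t^2-(1-t)^2$ and the bound $\sum_{i\ne j,i_*}\bar t_i^{\,4}\le\gamma_0^2\min\{a,\gamma_0^2\}$. They give
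$$(\beta/x_j)^2\Delta\ge\Big[1-\big((a-\gamma_0^2)^+\big)^2\Big]+\sum_{i\ne j}\bar t_i^{\,2}(1-\bar t_i)^2.$$
Both terms are nonnegative. If $\gamma_0\le1/2$, the sum is at least $\gamma_0^2/4$. If $\gamma_0>1/2$, the bracket is at least $c$ when $a\le9/8$, and the summand with index $i_*$ is at least $c$ when $a>9/8$. This proves the bound on $\Delta$.

Replacing $1+\bar t_i$ by $\rho_i(\bar t_i)$ does not decrease $\Delta$, and it adds at least $c\,\bar t_{i_*}^{\,N+2}$ when $i_*\in D$. Since $|\bar t|\le C$, we conclude that
$$w^\top\bar t-\Big(\sum_{i\ne j}w_i^2\rho_i(\bar t_i)^2\Big)^{1/2}\ge c\gamma^{N+2}.$$
Multiply (18) by $w_i$, sum over $i\ne j$, and apply Cauchy–Schwarz. ∎

### C. Proof of Proposition 1

We apply Lemma 3 twice: first with an error tending to zero, then with an error exponentially small in $1/\gamma$.

*Step 1: an asymptotic variance bound.* Let $I=\{i:\tau_i\le\sqrt{\tau_j}\}$. By Lemma 2, $\sum_{i\notin I}h_i^2\to0$. We claim that
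$$\sum_{i\in I}h_i^2\tau_i^2\le1+o(1).\tag{19}$$
Since $\theta=g-h$, we have $\sum_{i\in I}\theta_i^2\tau_i^2\le C\tau_j=o(\theta_j^2\tau_j^2)$. So, under the tilt $\theta$, the factors in $I$ carry a vanishing share of the variance of $S$.

Let $\hat S$ be $S$ standardized under this tilt. Split $h^\top(\zeta-z(\theta))=X+X'$, where $X$ is the sum over $I$. If (19) fails, then along a subsequence $(X,X',\hat S)$ converges in law, with $\operatorname{Var}X>1$ in the limit. There $X$ is independent of $(X',\hat S)$. Hence the limit of $(X+X',\hat S)$ is nondegenerate, and
$$\operatorname{Var}(X+X'\mid\hat S=0)\ge\operatorname{Var}X>1.$$
By (F1), (F2) and dominated convergence, these conditional variances converge. This contradicts (11) and proves (19).

*Step 2: $r=1$ and $\gamma\to0$.* Let $\eta_i=|h_i|\tau_i$ on $I$ and $\eta_i=0$ elsewhere. By (19), we can rescale $\eta$ by a factor $1-o(1)$ so that $|\eta|\le1$. The function $t\mapsto t-\eta_i\rho_i(t)$ is nondecreasing and 1-Lipschitz, and $\theta_i=\theta_jt_i\ge(1-o(1))\bar t_i$. Together with (i), this gives (18) with $|e|\to0$, except possibly for $i=1$ when $\theta_1\to\infty$.

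In that case $j\ne1$ and $\bar t_1\ge1$. By Lemma 2, $g_1$ and $z_1$ are bounded. So $\tau_1\to0$, and (9) gives $\eta_1\to1$. We must therefore show that
$$g_1\ge-1+\kappa_1-o(1).\tag{20}$$
Let $\chi\phi_1$ be the density of $\zeta_1$ under $\mathbb E_L$, where $\chi$ is obtained by integrating out the other factors. Then $g_1=-\int\chi\,d\phi_1$ as a Stieltjes integral.

Add a multiple of $S-s$ to $L$ so that $L$ is uncorrelated with $S$ under the tilt $\theta$. This changes neither $\chi$ nor $g$. Apply (1) to $S-x_1\zeta_1$ and (2) to $S$, whose tilted variances are comparable because $1\in I$. We obtain
$$\chi(t)\le C\Big(1+\frac{(t-z_1)^2}{\tau_1^2}\Big)\frac{e^{\theta_1t}}{\mathbb Ee^{\theta_1\zeta_1}}.$$
Let $t_*$ be the point in (ii). Since $1/\tau_1\le1+\theta_1$ and $\mathbb P[\zeta_1>t_*]>0$, the right side tends to zero uniformly on $t\le t_*$. On $(t_*,\infty)$ we have $-d\phi_1\ge(-1+\kappa_1)\phi_1\,dt$. As $\phi_1$ has bounded variation, (20) follows.

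Lemma 3 now gives $0>c(r-1)+c\gamma^{N+2}-o(1)$. Hence $r=1$, so $\zeta_j\sim\mathsf E^+$, and $\gamma\to0$. If $j\ne1$, then $\bar t_1\ge1$ forces $1\notin D$, so $\zeta_1\sim\mathsf E^-$.

*Step 3: the exponential case.* Let $\nu$ be the product law of $(\zeta_i)_{i\ne j}$ tilted by $(t_i)_{i\ne j}$. Put
$$W=\sum_{i\ne j}t_i\zeta_i,\qquad W_D=\sum_{i\in D}t_i\zeta_i,\qquad y=1+s/x_j.$$
Since $\zeta_j\sim\mathsf E^+$, the law of the other factors given $S=s$ is exactly $\nu$ conditioned on $W\le y$.

We have $s/x_j=z_j+\sum_{i\ne j}t_iz_i$. If $i_*\notin D$, then $\zeta_{i_*}\le1$ and $t_{i_*}z_{i_*}\ge t_{i_*}-1/\theta_j$. Because $z_j\to\infty$, eventually $y-(W-W_D)\ge1$ almost surely.

Under $\nu$, the variable $W_D$ has mean $O(\gamma^2)$ and standard deviation of order $\gamma$. Apply (1) to $W_D$, conditionally on $W-W_D$. For every affine $A$ this gives
$$p_W(y)\,\mathbb E_\nu[A^2\mid W=y]+\mathbb E_\nu[A^2;\,W>y]\le Ce^{-c/\gamma}\,\mathbb E_\nu A^2.\tag{21}$$
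Express $L$ on $H$ through the factors other than $\zeta_j$. Direct differentiation gives
$$g_j=1-\frac{p_W(y)\,\mathbb E_\nu[L^2\mid W=y]}{\mathbb E_\nu[L^2;\,W\le y]}.$$
So $|g_j-1|\le\iota$, where $\iota=Ce^{-c/\gamma}$.

The vector $g-g_jt$ has zero $j$th entry and differs from $g$ by a multiple of $x$. After enlarging $C$, (11) and (21) therefore give
$$\sum_{i\ne j}(g_i-g_jt_i)^2\,\tau_i(t_i)^2\le1+\iota.$$
Thus there is $\eta\ge0$ with $|\eta|\le1$ such that
$$g_i\ge(1-\iota)t_i-(1+\iota)\eta_i\rho_i(t_i)\qquad(i\ne j).$$
For the indices with $\bar t_i=t_i$, this is (18) with an error vector of norm $O(\iota)$.

The only other possible index is $i=1\ne j$. There we have $g_1+1\ge(1+t_1)(1-\eta_1-2\iota)$. Also $g_1+1\ge0$, because $-d\phi_1\ge-\phi_1\,dt$ for $\mathsf E^-$. Whatever the sign of the last factor,
$$g_1+1\ge(1+\bar t_1)(1-\eta_1-2\iota).$$
So (18) holds with $|e|\le C\iota$. Lemma 3 gives $g^\top w\ge c\gamma^{N+2}-Ce^{-c/\gamma}$, which is positive for small $\gamma>0$. This contradicts $g^\top w<0$ and proves Proposition 1. ∎

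## IV. Sharpness and Application

### A. Sharpness of Theorem 1

**Theorem 2.** *Let the transport norm be the Mahalanobis norm of the center.*

- *(a) Let the center consist of two independent variables with density $2t$ on $[0,1]$. Then $\mathcal Z$ is nonconvex for all $\epsilon\le1/9$ and $0<\delta\le\epsilon^2$.*
- *(b) There is a compactly supported log-concave center on $\mathbb R^2$, symmetric in each coordinate, such that for every sufficiently small $\epsilon$ the region $\mathcal Z$ is nonconvex at a radius of order $\epsilon^{3/2}$.*

*Proof.* In both parts we standardize the center and take $a$ so negative that the lower side carries no mass. Then $q$ is the $(1-\epsilon)$-quantile of $S$, and
$$q'=\mathbb E[Y\mid S=q],\qquad u'=\mathbb E[Y\mid q<S\le u].$$

(a) Take $x=(1,0)$ and $v=(0,1)$. Then $p(s)=(s+2\sqrt2)/9$ on $[-2\sqrt2,\sqrt2]$, so $\max p<1/2$. If $u\ge\sqrt2$, then
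$$\delta=\mathbb E[u-S;\,S>q]\ge\frac{\epsilon^2}{2\max p}>\epsilon^2.$$
Hence $u<\sqrt2$, and Lemma 1 applies. By independence $q'=u'=0$. The right side of (6) is
$$\delta+p(q)-p(u)=\delta-T/9.$$
This is negative because $\delta<\epsilon T$.

(b) Take the density proportional to $e^{-|\xi_2|}$ on the rhombus $|\xi_1|+|\xi_2|/M\le1$. Its variances tend to $1/3$ and $2$ as $M\to\infty$. After standardization, the angle at the top vertex therefore tends to zero.

Take $x=(2,1)/\sqrt5$ and $v=(-1,2)/\sqrt5$. In the $(S,Y)$-plane, the two edges at this vertex have slopes $k_0\pm k_1$, where $k_0\to2$ and $k_1\to0$ as $M\to\infty$.

Fix a large $M$. At a small distance $t$ below the maximum of $S$, the density is $(p_1+o(1))t$ for some $p_1>0$. There the conditional mean of $Y$ is $y_0-k_0t+o(t)$, where $y_0$ is its value at the vertex. The conditional variance is $(k_1^2/3+o(1))t^2$.

Let $q$ lie at distance $2t$ below the maximum, and choose $\delta$ so that $u$ lies at distance $t$. Then $\epsilon\sim2p_1t^2$, $\delta\sim\frac56p_1t^3$ and $u'=y_0-\frac{14}9k_0t+o(t)$. The right side of (6) is
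$$p_1t^3\Big(\frac56+\frac73k_1^2-\frac{25}{81}k_0^2+o(1)\Big).$$
This is negative for large $M$ and small $t$, since $5/6<100/81$. ∎

Only one side is active in part (b), and the nominal one-sided constraint is convex by [12], [13]. The nonconvexity is therefore created by the Wasserstein ball.

### B. Computation

Consider the problem
$$\min_{y\in[0,1]^d}\ \max_{1\le i\le I}\ \big\{R\big(x_i(y),a_i(y)\big)-r_i(y)\big\},\tag{22}$$
where $x_i,a_i,r_i$ are affine with coefficients bounded by $M$. Its value is nonpositive exactly when the $I$ two-sided constraints can be satisfied together. Deterministic linear constraints are the case $x_i=0$.

**Corollary 1.**

- *(a) Suppose that Assumption 1 holds, $K\epsilon^2\le\delta\le1$, and the factors can be sampled. Then (22) can be solved to additive accuracy $\eta$, with probability at least $2/3$, in time polynomial in $d,m,I,M,1/\epsilon$ and $1/\eta$.*
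- *(b) Fix a log-concave center, $\epsilon$ and $\delta$ for which $\mathcal Z$ is nonconvex. Then solving (22) to some fixed additive accuracy is NP-hard, even with $M$ bounded.*

*Proof.* (a) The objective is convex by Theorem 1. It is polynomially bounded on $[-1,2]^d$, so it has a polynomial Lipschitz constant on $[0,1]^d$. Such a function can be minimized to accuracy $O(\eta)$ in randomized polynomial time from evaluations with error $\eta/d$ [23].

To evaluate $R$, normalize $|x|=1$. Then $R$ solves $G(R)=\delta$, where
$$G(r)=\int_0^r\big(\epsilon-\mathbb P[|S-a|>t]\big)^+dt.$$
The function $G$ is convex. By (4), its slope is at least $c\epsilon^{3/2}$ wherever $G\ge\epsilon^2/2$. Let $F$ be the distribution function of $S$. With $k$ samples, the empirical version of $G$ has expected uniform error at most $\int\sqrt{F(1-F)/k}\le C/\sqrt k$. So polynomially many samples suffice, and taking medians of repeated estimates controls the failure probability.

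(b) Since $\mathcal Z$ is closed and nonconvex, some segment meets it only at its two endpoints. Widen the limits at both endpoints slightly and round them to rationals. This gives a rational segment $P(t)$, $t\in[0,1]$, with feasible endpoints, whose violation is at least a fixed positive number on $[1/4,3/4]$.

Given a 3-SAT formula, impose $P(y_i)\in\mathcal Z$ for each variable. For each clause, require its three literals, written $y_i$ or $1-y_i$, to sum to at least $1$. A satisfying assignment is feasible. Conversely, rounding any point with sufficiently small violation gives a satisfying assignment. ∎

### C. Consequences for OPF

In the OPF model of [3], [5], every generator and line constraint has the form $(x,\ell,u)\in\mathcal Z$. The triple is affine in the dispatch, the phase angles and the participation factors. Under Assumption 1, the model is therefore a convex program whenever the cost is convex and $\delta\ge K\epsilon^2$, regardless of the network or the number of renewable sources.

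The permitted factors include Weibull, gamma and beta laws with shape parameters at least $1$, as well as Laplace and logistic laws, and truncations of all of these. Weibull laws with shape below $1$, one of which appears in the experiments of [5], are not covered.

Finally, suppose that the true errors are $\mu+B\zeta^{\rm true}$ with independent factors, each within type-2 Wasserstein distance $\nu$ of the fitted factor. Coupling the factors one by one shows that the true law is within distance $\sqrt m\,\nu$ of $\mathbb P$. The radius $\max\{K\epsilon^2,\sqrt m\,\nu\}$ then gives a model that is both convex and safe. Once the fit is accurate enough for the first term to dominate, (4) shows that each limit moves by $O(\sqrt\epsilon)$ standard deviations. For fixed non-Gaussian errors, a ball around the moment-matched Gaussian that contains the true law moves each limit by $\Omega(1/\epsilon)$.
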